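# Exact Worst-Case Rates for the MAMSE Adaptive Likelihood Weights and Their Rank-Based Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum averaged mean squared error (MAMSE) weights combine a target sample of size $n$ with samples from other continuous populations. The resulting mixture of empirical distribution functions is known to converge uniformly to the target. We determine how far this guarantee can be improved. In the worst case over the number, sizes and distributions of the other samples, the expected uniform error is asymptotic to $(2^{1/3}/3)\,n^{-1/3}$. No other nonrandom weighting of the target order statistics in the criterion does asymptotically better. If the mean squared error may be averaged over arbitrary step functions with nonrandom heights and jumps at the target observations, the best worst-case error is asymptotic to $\log n/(4\pi\sqrt n)$. An explicit cosine criterion attains this bound, and no criterion in the class achieves the root-$n$ rate. Up to constants, both lower bounds hold with two samples of equal size, and they carry over to the maximum weighted likelihood estimate in asymmetric Laplace models.

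**MSC:** primary 62G20, 62G30; secondary 62F12.

**Keywords:** Weighted Likelihood, Borrowing Strength, Empirical Distribution Function, Rate of Convergence, Lower Bound, Factorization Norm.

## 1 Introduction

The weighted likelihood of Hu & Zidek (2002) lets data from related populations contribute to inference about a target population. Wang et al. (2004) give asymptotic results for adaptive weights that concentrate on the target, and Wang & Zidek (2005) choose weights by cross-validation. The MAMSE weights of Plante (2008) minimize an estimated mean squared error of a mixture of empirical distribution functions (EDFs), averaged over the target observations.

Plante (2009) proves that this mixture converges uniformly to the target and lists rates of convergence as future work. His argument needs nothing from the other populations except continuity, and his Lemma 3.3 implicitly bounds the error by a multiple of $n^{-1/3}$. The EDF of the target sample alone has error of order $n^{-1/2}$. The gap could come from the proof, from the particular average in the criterion, or from the principle of minimizing an averaged mean squared error.

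We separate these three possibilities. The cube root is the true worst-case rate of the MAMSE weights, and we find its constant. Averaging over cosines rather than indicators removes the polynomial loss. A logarithmic loss remains for every rank-based average, and we find its constant as well. The unfavorable populations depend on $n$, so these results concern uniform guarantees and not the rate at fixed populations.

Blanchard et al. (2024) study convex combinations of sample means in Hilbert spaces, with the error measured in the norm that defines the weights. Here the error is uniform, and we optimize over the norm that defines the weights. Our logarithm has the same origin as that of the triangular projection (Kwapień & Pełczyński, 1970). The Hilbert space factorization norm of the $N\times N$ summation matrix is asymptotic to $\pi^{-1}\log N$ (Mathias, 1993), a fact used in differential privacy by Fichtenberger et al. (2023). We borrow the idea of bounding such a norm by Fourier analysis. In our problem, the perturbations must also be distributions, which makes $N$ of order $\sqrt n$, and the populations must be chosen before the target sample is seen.

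Section 2 defines the class of criteria. Section 3 gives upper bounds, and Section 4 gives matching lower bounds and a consequence for the maximum weighted likelihood estimate (MWLE). Section 5 shows that the cosine criterion does borrow strength, and that a version of the logarithmic obstruction applies to weights computed by any method.

## 2 MAMSE Weights for a General Criterion

We observe independent random samples of sizes $n_1=n\ge4,n_2,\dots,n_m$ from continuous distributions $F_1,\dots,F_m$, with EDFs $\hat F_1,\dots,\hat F_m$. Population 1 is the target. We write $H(g)=\int g\,\mathrm dH$, and $\mathrm{var}_H(g)$ for the variance of $g$ under $H$.

The order statistics $X_{(1)}<\dots<X_{(n)}$ of the target sample divide the line into the cells
$$I_1=(-\infty,X_{(1)}],\qquad I_j=(X_{(j-1)},X_{(j)}]\quad(2\le j\le n),\qquad I_{n+1}=(X_{(n)},\infty).$$
A *test function* $g$ takes a nonrandom value $g_j$ on each $I_j$. A *criterion* $\mathcal G$ is a finite list of test functions, which may depend on $n$. Define
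$$\|H\|_{\mathcal G}^2=\sum_{g\in\mathcal G}H(g)^2,\qquad v_i=\frac1{n_i}\sum_{g\in\mathcal G}\mathrm{var}_{\hat F_i}(g).$$
The number $v=v_1$ is nonrandom, and we require $v>0$. The MAMSE weights $\boldsymbol\mu$ for $\mathcal G$ minimize
$$P(\boldsymbol\lambda)=\Big\|\hat F_1-\sum_{i=1}^m\lambda_i\hat F_i\Big\|_{\mathcal G}^2+\sum_{i=1}^m\lambda_i^2v_i \tag{1}$$
over probability vectors $\boldsymbol\lambda$. As in Plante (2009), samples whose range does not overlap that of the target sample are first discarded. Our results hold for any measurable choice of minimizer.

The weighted EDF is $\hat G=\sum_i\mu_i\hat F_i$. In a model $f(x|\theta)$, the MWLE maximizes $\int\log f(x|\theta)\,\mathrm d\hat G(x)$.

Expression (1) depends on $\mathcal G$ only through the matrix $\sum_g(g_jg_l)_{j,l}$, and every positive semidefinite matrix has this form. The class therefore covers every nondegenerate, nonrandom quadratic measure of error on the cells. We single out three cases.

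* A *threshold criterion* consists of the functions $\sqrt{w_j}\,\mathbb 1(x\le X_{(j)})$, $j=1,\dots,n$, with $w_j\ge0$. Anderson–Darling weighting is an example.
* The *original criterion* $\mathcal G_0$ is the threshold criterion with $w_j=1/n$. It has $v=(n^2-1)/(6n^3)$. (The squares $\lambda_i^2$ are missing from Equation (1) of Plante (2009), but appear in his Equation (2) and in his proofs.)
* The *cosine criterion* $\mathcal G_*$ consists of the functions $k^{-1/2}\phi_k$, $k=1,\dots,K$, where $K=\lfloor\sqrt n/2\rfloor$ and $\phi_k$ takes the value
$$\phi_{kj}=\sqrt2\cos\{\pi k(j-1/2)/n\}\quad\text{on }I_j,\qquad j=1,\dots,n+1.$$

The functions $1,\phi_1,\dots,\phi_{n-1}$ are orthonormal in $L^2(\hat F_1)$. Hence $\mathcal G_*$ has $v=\kappa/n$, where
$$\kappa=\sum_{k=1}^K\frac1k=\tfrac12\log n+O(1).$$
The Cramér–von Mises distance underlying $\mathcal G_0$ weights the $k$th cosine component in proportion to $k^{-2}$ (Durbin & Knott, 1972). The cosine criterion uses $k^{-1}$ and truncates.

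We study the worst-case error
$$R_n(\mathcal G)=\sup\mathrm E\|\hat G-F_1\|_\infty,$$
where the supremum is over $m$, the sizes $n_2,\dots,n_m$ and the continuous distributions $F_1,\dots,F_m$.

## 3 Upper Bounds

The proofs for this section are in the Appendix. The first lemma is an elementary calculation, similar to that of the oracle weights in Blanchard et al. (2024).

**Lemma 3.1.** *Suppose that some auxiliary sample is retained. For a probability vector $\boldsymbol\nu$ on the retained auxiliary samples, let*
$$H_{\boldsymbol\nu}=\sum_{i\ge2}\nu_i\hat F_i,\qquad J(\boldsymbol\nu)=\|H_{\boldsymbol\nu}-\hat F_1\|_{\mathcal G}^2+\sum_{i\ge2}\nu_i^2v_i.$$
*Then $\boldsymbol\mu=(1-t,t\boldsymbol\nu)$, where $\boldsymbol\nu$ minimizes $J$ and $t=v/\{v+J(\boldsymbol\nu)\}$.*

Thus auxiliary data receive substantial weight whenever $J$ is of order $v$. The question is how far such data can be from the target in the uniform norm.

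**Lemma 3.2.** *Let $S(u)=\sum_{k=1}^K2\sin^2(\pi ku)/k$. For $0<u<1$,*
$$\kappa-1/\sin(\pi u)\le S(u)\le\kappa+2.$$

**Lemma 3.3.** *Let $H$ be a distribution function and $y=\max_{1\le j<n}|H(X_{(j)})-j/n|$. Then $\|H-\hat F_1\|_\infty\le y+1/n$, and*
$$y^3\le3\|H-\hat F_1\|_{\mathcal G_0}^2,\qquad y\le\frac1{K+1}+\Big(1+\frac{\sqrt{\kappa+2}}\pi\Big)\|H-\hat F_1\|_{\mathcal G_*}.$$

The cubic inequality is of a classical type (LeVeque, 1965), and a version of it drives Plante's proof. The last inequality is of Erdős–Turán type.

**Theorem 3.1.** *With probability one, whatever the auxiliary samples,*
$$\|\hat G-\hat F_1\|_\infty\le\frac{2^{1/3}}{3}\,n^{-1/3}+\frac1n\qquad\text{for }\mathcal G_0,$$
$$\|\hat G-\hat F_1\|_\infty\le\frac12\sqrt{\frac\kappa n}\Big(1+\frac{\sqrt{\kappa+2}}\pi\Big)+\frac1{K+1}+\frac1n\qquad\text{for }\mathcal G_*.$$

The inequality $P(\|\hat F_1-F_1\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990) gives $\mathrm E\|\hat F_1-F_1\|_\infty\le\sqrt{\pi/(2n)}$. Adding this term to the bounds of Theorem 3.1 yields upper bounds on $R_n(\mathcal G_0)$ and $R_n(\mathcal G_*)$.

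## 4 Lower Bounds

We construct the examples with $F_1$ uniform on $[0,1]$. They transfer to any continuous target by applying its quantile function to all observations, which preserves their order.

### 4.1 Unfavorable Populations

Suppose that every auxiliary population has $F_i(\tau)=\beta$. Any mixture $\hat G$ that gives the auxiliary samples total weight $t$ then satisfies
$$\hat G(\tau)-\tau\ge t(\beta-\tau)-|\hat F_1(\tau)-\tau|-\max_{i\ge2}|\hat F_i(\tau)-\beta|. \tag{2}$$
The next lemma, proved in the Appendix, uses many populations with a common bias at $\tau$. Their mixtures can reproduce any cell probabilities on $I_1,\dots,I_n$ that have this bias, so the minimization of (1) itself finds a mixture whose bias is hard to detect.

**Lemma 4.1.** *Let $\tau$ have a density on $(0,1)$ and, given $\tau$, let $r$ be Binomial$(n,\tau)$. Let $0<\gamma\le\epsilon$ and $\mathcal R\subset\{1,\dots,n-1\}$. For each $r\in\mathcal R$, let $(q^r_1,\dots,q^r_n)$ be a probability vector with*
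$$\sum_{j\le r}q_j^r\ge\frac rn+\epsilon+\gamma,$$
*and put $d_r^2=\sum_{g\in\mathcal G}\{\sum_{j\le n}g_j(q_j^r-1/n)\}^2$. Define*
$$a=P(r\in\mathcal R)-\frac1{4n\gamma^2},\qquad b=\frac{\mathrm E\{d_r^2\,\mathbb 1(r\in\mathcal R)\}}v.$$
*If $a>0$, then*
$$R_n(\mathcal G)\ge\frac{a^2\epsilon}{1+b}-\frac1{2\sqrt n}.$$

### 4.2 Main Results

In both proofs below, we take $\gamma=(\log n)^{1/4}/\sqrt n$ and $n$ large. All error terms are uniform over the criteria considered.

**Theorem 4.1.** *As $n\to\infty$, both $R_n(\mathcal G_0)$ and the infimum of $R_n(\mathcal G)$ over all threshold criteria equal*
$$\{1+o(1)\}\,\frac{2^{1/3}}3\,n^{-1/3}.$$

*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1. For the lower bound, fix a threshold criterion and note that $v=\sum_jw_j\,j(n-j)/n^3$. Let
$$\ell=\lfloor n(4n)^{-1/3}\rfloor,\qquad\epsilon=\ell/n-\gamma,\qquad\mathcal R=\{r:n^{5/6}\le r\le n-n^{5/6}\}.$$
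Form $q^r$ from the uniform vector by moving the masses of cells $r+1,\dots,r+\ell$ to cell $r$. The hypothesis of Lemma 4.1 holds, and
$$d_r^2=\sum_{l=0}^{\ell-1}w_{r+l}\,\frac{(\ell-l)^2}{n^2}.$$

Give $\tau$ the density $6\tau(1-\tau)$. Then $a\to1$, and the value $r$ has probability
$$\frac{6(r+1)(n-r+1)}{(n+1)(n+2)(n+3)}.$$
Since $\ell=o(n^{5/6})$, this is $\{1+o(1)\}\,6j(n-j)/n^3$ uniformly over $r\in\mathcal R$ and $r\le j<r+\ell$. Exchanging the sums over $r$ and $l$ gives
$$b\le\{1+o(1)\}\,\frac6{n^2}\sum_{l=1}^\ell l^2=\frac12+o(1).$$
Lemma 4.1 now yields $R_n(\mathcal G)\ge\{1-o(1)\}\tfrac23(4n)^{-1/3}$, which is the stated bound. □

The original choice $w_j=1/n$ is therefore asymptotically optimal among threshold criteria, including the constant. Any improvement requires other test functions.

**Theorem 4.2.** *As $n\to\infty$, both $R_n(\mathcal G_*)$ and the infimum of $R_n(\mathcal G)$ over all criteria equal*
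$$\frac{\log n}{4\pi\sqrt n}+O\Big(\sqrt{\frac{\log n}n}\Big).$$

*Proof of Theorem 4.2.* The upper bound again follows from Theorem 3.1. For the lower bound, fix any criterion. Let $\tau$ be uniform, so that $r$ is uniform on $\{0,\dots,n\}$. Define
$$q_j^r=\frac1n\Big\{1+\frac1{\sqrt n}\sum_{k=1}^K\sqrt2\sin(\pi kr/n)\,\phi_{kj}\Big\},\qquad j=1,\dots,n.$$
These numbers are nonnegative because $2K\le\sqrt n$, and they sum to one because $\hat F_1(\phi_k)=0$.

We first show that no criterion sees this perturbation as larger than sampling noise, on average over $r$. For any test function $g$,
$$\sum_{j\le n}g_j\Big(q_j^r-\frac1n\Big)=\frac1{\sqrt n}\sum_{k=1}^K\sqrt2\sin(\pi kr/n)\,\hat F_1(g\phi_k).$$
For $1\le k,l<n$, the sum $\sum_{r=0}^n2\sin(\pi kr/n)\sin(\pi lr/n)$ equals $n$ if $k=l$ and zero otherwise. By Bessel's inequality, the expected square of the last display is
$$\frac1{n+1}\sum_{k=1}^K\hat F_1(g\phi_k)^2\le\frac{\mathrm{var}_{\hat F_1}(g)}n.$$
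Summing over $g\in\mathcal G$ gives $\mathrm Ed_r^2\le v$, so $b\le1$.

On the other hand, the contributions of all frequencies have the same sign at rank $r$. Indeed,
$$\sum_{j\le r}\phi_{kj}=\frac{\sqrt2\sin(\pi kr/n)}{2\sin\{\pi k/(2n)\}},$$
and $\sin x\le x$ gives
$$\sum_{j\le r}q_j^r-\frac rn=n^{-3/2}\sum_{k=1}^K\frac{\sin^2(\pi kr/n)}{\sin\{\pi k/(2n)\}}\ge\frac{S(r/n)}{\pi\sqrt n}.$$

Let $\mathcal R=\{r:\sin(\pi r/n)\ge(\log n)^{-1/2}\}$. By Lemma 3.2, we may take
$$\epsilon=\frac{\kappa-\sqrt{\log n}}{\pi\sqrt n}-\gamma=\frac{\log n}{2\pi\sqrt n}-O\Big(\sqrt{\frac{\log n}n}\Big).$$
Moreover, $a=1-O\{(\log n)^{-1/2}\}$. Lemma 4.1 gives $R_n(\mathcal G)\ge a^2\epsilon/2-1/(2\sqrt n)$, as required. □

### 4.3 Two Samples and the MWLE

The constants above are obtained with many large auxiliary samples. The rates need only one auxiliary sample, of the same size as the target sample. Put $\rho_n=n^{-1/3}$ for a threshold criterion and $\rho_n=\log n/\sqrt n$ for any other criterion.

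**Theorem 4.3.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $m=2$ and $n_2=n\ge n_0$. For every criterion, there is $\tau\in[1/4,3/4]$ such that, for every continuous $F_1$, some $F_2$ with $\mathrm dF_2/\mathrm dF_1\le2$ satisfies*
$$P\big[\hat G\{F_1^{-1}(\tau)\}\ge\tau+c\rho_n\big]\ge1/20.$$

The proof is in the Appendix. To pass to the weighted likelihood, consider the asymmetric Laplace location model with known $p$,
$$f_p(x|\theta)=p(1-p)\exp\big[-(x-\theta)\{p-\mathbb 1(x<\theta)\}\big].$$
The unweighted maximum likelihood estimate is a sample $p$-quantile. Its error is $O_P(n^{-1/2})$, uniformly for $p\in[1/4,4/5]$.

**Corollary 4.1.** *Let $m=2$ and $n_2=n$, with $n$ larger than an absolute constant. For every criterion, there are $p\in[1/4,4/5]$ and $F_2$ such that, when $F_1$ has density $f_p(\cdot|0)$, we have $\mathrm dF_2/\mathrm dF_1\le2$ and every MWLE $\hat\theta$ in the model $f_p$ satisfies*
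$$P(\hat\theta\le-2c\rho_n)\ge1/20.$$

*Proof of Corollary 4.1.* Take $\tau$ from Theorem 4.3, set $p=\tau+c\rho_n/2$, and take the corresponding $F_2$. Every MWLE is a $p$-quantile of $\hat G$. On the event of Theorem 4.3, we have $\hat G\{F_1^{-1}(\tau)\}>p$, and hence $\hat\theta\le F_1^{-1}(\tau)$. Since $F_1(0)=p$ and the density is at most $1/4$, we have $F_1^{-1}(\tau)\le-4(p-\tau)=-2c\rho_n$. □

The model for the target is correct in this example, and the auxiliary population has no heavier tails than the target. The loss comes from the weights.

## 5 Behavior of the Weights

The proofs for this section are in the Appendix. One might suspect that $\mathcal G_*$ achieves its rate by ignoring the auxiliary data. The next result shows that it borrows a fixed share of the weight when the populations agree.

**Theorem 5.1.** *Let $m\ge2$ be fixed, $F_1=\dots=F_m$ and $n_1=\dots=n_m=n$. For the cosine criterion,*
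$$\boldsymbol\mu\to\Big(\frac{m+1}{2m},\frac1{2m},\dots,\frac1{2m}\Big)\quad\text{in probability.}$$
*For each fixed $\psi\in L^2(F_1)$, the variable $\sqrt n\{\hat G(\psi)-F_1(\psi)\}$ is asymptotically normal with mean zero and variance $\frac{m+3}{4m}\mathrm{var}_{F_1}(\psi)$.*

One might also hope to remove the logarithm by estimating the mean squared error more accurately. The next result shows that the obstruction is already present in the true mean squared error.

Let $m=2$ and $n_2=n$. Let $(\psi_l)$ be a finite or countable family of nonrandom functions, which may depend on $n$ and $F_1$. Define the variance and squared bias
$$V=\frac1n\sum_l\mathrm{var}_{F_1}(\psi_l),\qquad B=\sum_l\{F_2(\psi_l)-F_1(\psi_l)\}^2,$$
and assume $0<V<\infty$.

**Theorem 5.2.** *Let $n$ exceed an absolute constant. For every continuous $F_1$, every such family and every $\alpha\in(0,1]$, there is $F_2$ with $\mathrm dF_2/\mathrm dF_1\le2$ and $B\le2\alpha^2V$ such that every data-dependent weight $\hat t\in[0,1]$ satisfies*
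$$\mathrm E\big\|(1-\hat t)\hat F_1+\hat t\hat F_2-F_1\big\|_\infty\ge\frac{\alpha\log n}{7\sqrt n}\,\mathrm E\hat t-\frac1{\sqrt n}.$$

The nonrandom weight that minimizes the true summed mean squared error is $V/(V+V_2+B)$, where $V_2=n^{-1}\sum_l\mathrm{var}_{F_2}(\psi_l)\le2V$. At the population of Theorem 5.2, this oracle weight is at least $1/5$. Taking $\alpha=1$ shows that the oracle also loses a factor of order $\log n$.

Taking $\alpha=(\log n)^{-1/2}$ gives a statement about all methods. If the expected uniform error is $O(n^{-1/2})$ uniformly in $F_2$, then $\mathrm E\hat t\to0$ along some sequence of populations for which $B/V\to0$. Such a method must reject data that the chosen loss regards as asymptotically unbiased.

## 6 Conclusion

The exponent $1/3$ in the argument of Plante (2009) is exact in the worst case, and his weighting of the order statistics is asymptotically the best possible. Other rank-based test functions reduce the worst-case error to $\log n/(4\pi\sqrt n)$ to first order, but no further.

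These statements are asymptotic, and the factor $\log n/(4\pi)$ is small at practical sample sizes. We do not claim that the cosine criterion is better for every functional or every population. The exact constants for two samples of equal size remain to be determined.

## A Proofs

*Proof of Lemma 3.1.* Write $\boldsymbol\lambda=(1-t,t\boldsymbol\nu)$. Then $P(\boldsymbol\lambda)=t^2J(\boldsymbol\nu)+(1-t)^2v$. For fixed $\boldsymbol\nu$, the unique minimum is at $t=v/(v+J)>0$. Its value $vJ/(v+J)$ is strictly increasing in $J$. □

*Proof of Lemma 3.2.* We have $S(u)=\kappa-\sum_{k\le K}\cos(2\pi ku)/k$. Sums of consecutive terms $e^{2\pi iku}$ have modulus at most $1/\sin(\pi u)$, so summation by parts gives
$$\Big|\sum_{k=k_0}^K\frac{\cos(2\pi ku)}k\Big|\le\frac1{k_0\sin(\pi u)}.$$
Taking $k_0=1$ proves the lower bound.

For the upper bound, assume $u\le1/2$ by symmetry, and let $k_0$ be the least integer above $1/(4u)$. The terms with $k<k_0$ are nonnegative. The rest sum to at least $-2$, because $\sin(\pi u)\ge2u$. □

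*Proof of Lemma 3.3.* Let $y_j=H(X_{(j)})-j/n$, with $X_{(0)}=-\infty$ and $y_0=0$. For $X_{(j)}\le x<X_{(j+1)}$ and $0\le j\le n-2$, we have
$$y_j\le H(x)-\hat F_1(x)\le y_{j+1}+1/n.$$
For $x\ge X_{(n-1)}$, both functions lie in $[1-1/n-y,1]$. This proves the first claim.

If $y_j=y$, monotonicity gives $y_{j+l}\ge y-l/n$ for integers $0\le l<ny$. If $y_j=-y$, it gives $y_{j-l}\le-y+l/n$. These indices lie in $\{1,\dots,n\}$ because $0\le H\le1$. In either case,
$$\|H-\hat F_1\|_{\mathcal G_0}^2\ge\frac1n\sum_{0\le l<ny}\Big(y-\frac ln\Big)^2\ge\frac{y^3}3.$$

For the last claim, we use Selberg's polynomials (Montgomery, 1994, Chapter 1). For any arc $A$ of $\mathbb R/\mathbb Z$, there are trigonometric polynomials $T^-\le\mathbb 1_A\le T^+$ of degree at most $K$ with $\int|T^\pm-\mathbb 1_A|=1/(K+1)$. Their Fourier coefficients are within $1/(K+1)$ of those of $\mathbb 1_A$. Integrating them against a probability measure $\sigma$ gives
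$$\big|\sigma(A)-|A|\big|\le\frac1{K+1}+\sum_{0<|k|\le K}\Big\{\frac{|\sin(\pi k|A|)|}{\pi|k|}+\frac1{K+1}\Big\}|\hat\sigma(k)|.$$

Let $\sigma$ put half of the $H$-probability of $I_l$ at each of the points $\pm(2l-1)/(4n)$, for $l=1,\dots,n+1$. Then $\hat\sigma(\pm k)=H(\phi_k)/\sqrt2$. For $j<n$ and $A=[-j/(2n),j/(2n)]$, we have $\sigma(A)-|A|=y_j$.

Put $D^2=\|H-\hat F_1\|_{\mathcal G_*}^2=\sum_{k\le K}H(\phi_k)^2/k$. The Cauchy–Schwarz inequality yields
$$|y_j|\le\frac1{K+1}+\frac{\sqrt{S(j/n)}}\pi D+\frac{\sqrt{K(K+1)}}{K+1}D,$$
and Lemma 3.2 completes the proof. □

*Proof of Theorem 3.1.* If no auxiliary sample is retained, then $\hat G=\hat F_1$. Otherwise, Lemma 3.1 gives $\hat G-\hat F_1=t(H-\hat F_1)$, where $H$ is a distribution function, $t\le v/(v+D^2)$ and $D=\|H-\hat F_1\|_{\mathcal G}$.

For $\mathcal G_0$, Lemma 3.3 and maximization over $y$ give
$$\|\hat G-\hat F_1\|_\infty-\frac1n\le\frac{vy}{v+y^3/3}\le\frac23\Big(\frac{3v}2\Big)^{1/3},$$
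and $v\le1/(6n)$. For $\mathcal G_*$, combine Lemma 3.3 with $t\le1$, $tD\le\sqrt v/2$ and $v=\kappa/n$. □

*Proof of Lemma 4.1.* Let $F_1$ be uniform. Fix $\tau$, put $r=n\hat F_1(\tau)$ and $\beta=\tau+\epsilon$, and let
$$\mathcal E=\{r\in\mathcal R,\ |r/n-\tau|\le\gamma\}.$$
We claim that, for $\beta\ne1$,
$$R_n(\mathcal G)\ge\epsilon\,\mathrm E\Big(\frac{\mathbb 1_{\mathcal E}}{1+d_r^2/v}\,\Big|\,\tau\Big)-\frac1{2\sqrt n}. \tag{3}$$

On $\mathcal E$, we have $r/n\le\beta\le\sum_{j\le r}q_j^r$. If $\beta>1$, the event is empty and (3) is trivial, so assume $\beta<1$. On $\mathcal E$, some convex combination $q$ of $q^r$ and the uniform vector has $\sum_{j\le r}q_j=\beta$. Its squared $\mathcal G$-distance from the uniform vector is at most $d_r^2$.

Divide each of $[0,\tau]$ and $[\tau,1]$ into $N$ equal intervals. For each pair of a left interval $A$ and a right interval $A'$, introduce the population
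$$\beta\,\mathrm{Unif}(A)+(1-\beta)\,\mathrm{Unif}(A').$$
Draw a sample of size $L$ from each of these $N^2$ populations. The populations do not depend on the target sample, and all have $F_i(\tau)=\beta$.

Let $\mathcal E_N$ be the event that $\mathcal E$ occurs, each cell $I_j$ with $j\le r$ contains a left interval $A_j$, and each cell $I_l$ with $r<l\le n$ contains a right interval $A_l$. Then $\mathbb 1_{\mathcal E_N}\to\mathbb 1_{\mathcal E}$ almost surely as $N\to\infty$.

On $\mathcal E_N$, give the population $(A_j,A_l)$ the weight $q_jq_l/\{\beta(1-\beta)\}$. These weights sum to one, and the resulting mixture has cell probabilities $(q_1,\dots,q_n,0)$.

Now let $L\to\infty$ with $N$ fixed. Almost surely on $\mathcal E_N$, every sample eventually has points on both sides of $\tau$ and is retained. Also $v_i\to0$ for $i\ge2$, and the empirical cell probabilities converge to the true ones. Hence $\limsup_L\min J\le d_r^2$, and Lemma 3.1 gives $\liminf_Lt\ge1/(1+d_r^2/v)$.

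Take expectations in (2), using $\mathrm E|\hat F_1(\tau)-\tau|\le1/(2\sqrt n)$. The expectation of the last term in (2) tends to zero as $L\to\infty$. Fatou's lemma, first in $L$ and then in $N$, proves (3).

Finally, average (3) over $\tau$. Chebyshev's inequality gives $P(\mathcal E)\ge a$, and the Cauchy–Schwarz inequality gives
$$P(\mathcal E)^2\le(1+b)\,\mathrm E\Big(\frac{\mathbb 1_{\mathcal E}}{1+d_r^2/v}\Big).\qquad\square$$

*Proof of Theorem 4.3.* Let $F_1$ be uniform, and let $\tau$ be uniform on $[1/4,3/4]$, independently of the target sample. Take $F_2(u)=u+h_\tau(u)$ on $[0,1]$. For a general criterion, use
$$h_\tau(u)=\frac1{\pi\sqrt n}\sum_{k=1}^K\frac{2\sin(\pi k\tau)\sin(\pi ku)}k. \tag{4}$$
For a threshold criterion, use $h_\tau(u)=(n^{-1/3}-|u-\tau|)_+$.

For large $n$, both functions vanish at 0 and 1 and satisfy $|h_\tau'|\le1$. Thus $F_2$ has a density bounded by 2. Also $\|h_\tau\|_\infty\to0$ uniformly in $\tau$, and $h_\tau(\tau)\ge\rho_n/7$, by Lemma 3.2 in the case of (4).

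For (4), the orthogonality of the sines on $[0,1]$ and Bessel's inequality give, for any $f\in L^2[0,1]$,
$$\mathrm E_\tau\Big(\int_0^1fh_\tau'\,\mathrm du\Big)^2\le\frac2n\,\mathrm{var}_{F_1}(f). \tag{5}$$
For the tent function, $\mathrm E_\tau h_\tau(u)^2$ is at most $4/(3n)$ and vanishes outside $[1/8,7/8]$. Hence
$$\mathrm E_\tau h_\tau(u)^2\le13\,u(1-u)/n. \tag{6}$$

Let $\mathcal E$ be the event that the second sample is retained and has no point above $X_{(n)}$. By Jensen's inequality, the second condition has probability at least
$$\mathrm E\{1-2(1-X_{(n)})\}_+^n\ge\{1-2/(n+1)\}^n\to e^{-2}.$$
With probability tending to one, both samples have points on both sides of $1/2$, so that the second is retained. Therefore $P(\mathcal E)\ge1/8$ for large $n$.

Modify each test function by setting $g_{n+1}=g_n$, and then subtract a constant so that $\hat F_1(g)=0$. Let $J'$ be the value of $J$ computed with the modified functions. Then $v$ is unchanged and $J'=J$ on $\mathcal E$.

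Fix a modified $g$ and put $\sigma^2=\hat F_1(g^2)$, so that $g_n^2\le n\sigma^2$. The uniform probabilities of the cells are Dirichlet$(1,\dots,1)$. Consequently,
$$\mathrm EF_1(g^2)=\frac{n\sigma^2+g_n^2}{n+1}\le2\sigma^2,\qquad\mathrm E\{F_1(g)^2\}=\frac{n\sigma^2+2g_n^2}{(n+1)(n+2)}\le\frac{3\sigma^2}n.$$
Since the density of $F_2$ is at most 2, conditioning on $\tau$ and the target sample gives
$$\mathrm E\{\hat F_2(g)-F_2(g)\}^2\le\frac{4\sigma^2}n,\qquad\mathrm E\,\mathrm{var}_{\hat F_2}(g)\le4\sigma^2.$$

We also have
$$\mathrm E\{F_2(g)-F_1(g)\}^2\le26\sigma^2/n.$$
For a general criterion, this follows from (5). For a threshold criterion, the modified function with index $n$ is zero, and the one with index $j<n$ has $\sigma^2=w_jj(n-j)/n^2$. The bound then follows from (6) and
$$\mathrm E\{X_{(j)}(1-X_{(j)})\}=\frac{j(n+1-j)}{(n+1)(n+2)}\le\frac{2j(n-j)}{n^2}.$$

Write $\hat F_2(g)=(\hat F_2-F_2)(g)+(F_2-F_1)(g)+F_1(g)$. Squaring and summing over $g$ yields
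$$\mathrm EJ'\le\{3(4+26+3)+4\}v=103v.$$
By Markov's inequality, $\mathcal E\cap\{J'\le1648v\}$ has probability at least $1/16$. On this event, Lemma 3.1 gives $t\ge1/1649$.

Some fixed $\tau$ therefore has $P(t\ge1/1649)\ge1/16$. Apply (2) with $\beta=\tau+h_\tau(\tau)$. Its two random error terms each have expectation at most $1/(2\sqrt n)=o(\rho_n)$. The theorem follows with $c=10^{-5}$. □

*Proof of Theorem 5.1.* All samples are retained with probability tending to one. For $i\ge2$ and $1\le k<n$, write
$$c_{ik}=\sqrt n\,\hat F_i(\phi_k)=\zeta_k+\xi_{ik},\qquad\zeta_k=\sqrt n\,F_1(\phi_k).$$

Represent the $F_1$-probabilities of the cells as $Z_j/T$. Here $Z_1,\dots,Z_{n+1}$ are independent standard exponentials, and their sum $T$ is independent of these ratios. Then
$$\frac Tn\,\zeta_k=\frac1{\sqrt n}\Big\{\sum_{j=1}^{n+1}\phi_{kj}(Z_j-1)+\phi_{k,n+1}\Big\}. \tag{7}$$
The right side has uniformly bounded eighth moments. So does $\zeta_k$, by independence and $\mathrm E(T/n)^8\ge1$. Given the target sample, $\xi_{ik}$ is a normalized sum of independent, bounded, centered variables. Hence $\mathrm Ec_{ik}^8$ is uniformly bounded.

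Take any sequences of distinct indices $k,l\le K$. By (7) and Lindeberg's theorem, $(\zeta_k,\zeta_l)$ converges to a standard bivariate normal vector. The identities
$$\phi_k^2=1+\phi_{2k}/\sqrt2,\qquad\phi_k\phi_l=(\phi_{k+l}+\phi_{|k-l|})/\sqrt2$$
show that the conditional covariance matrix of $(\xi_{ik},\xi_{il})$ tends in probability to the identity. Applying Lindeberg's theorem conditionally, we find that the $2m$ variables $\zeta_k,\zeta_l,\xi_{ik},\xi_{il}$, $i\ge2$, converge jointly to independent standard normals.

For fixed real $\nu_2,\dots,\nu_m$, let $Y_k=\sum_i\nu_ic_{ik}$ and $\omega=(\sum_i\nu_i)^2+\sum_i\nu_i^2$. The sequences above were arbitrary, so uniform integrability gives
$$\max_{k\le K}|\mathrm EY_k^2-\omega|\to0,\qquad\max_{k\ne l\le K}|\mathrm{cov}(Y_k^2,Y_l^2)|\to0.$$
Since $\sum k^{-2}<\infty$ and $\kappa\to\infty$, Chebyshev's inequality gives $\kappa^{-1}\sum_{k\le K}Y_k^2/k\to\omega$ in probability. When $\boldsymbol\nu$ is a probability vector, this average is $\|H_{\boldsymbol\nu}-\hat F_1\|_{\mathcal G_*}^2/v$. In addition,
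$$\mathrm{var}_{\hat F_i}(\phi_k)=1+c_{i,2k}/\sqrt{2n}-c_{ik}^2/n,$$
so $v_i/v\to1$ in probability.

By polarization, the coefficients of these quadratic forms converge. Thus $J(\boldsymbol\nu)/v\to1+2\sum_i\nu_i^2$ in probability, uniformly on the simplex. The limit has its unique minimum, $(m+1)/(m-1)$, at equal weights. Lemma 3.1 gives $t\to(m-1)/(2m)$ and the stated limit of $\boldsymbol\mu$.

The squares of the limiting weights sum to $(m+3)/(4m)$. The last claim follows from the central limit theorem and Slutsky's theorem. □

*Proof of Theorem 5.2.* Let $F_2=F_1+\alpha\,h_\tau\circ F_1$, with $h_\tau$ as in (4). Apply (5) to each $\psi_l\circ F_1^{-1}$ and sum over $l$. This gives $\mathrm E_\tau B\le2\alpha^2V$, so some $\tau\in[1/4,3/4]$ has $B\le2\alpha^2V$.

For large $n$, this $\tau$ also has $h_\tau(\tau)\ge\log n/(7\sqrt n)$. Taking expectations in (2), at the point $F_1^{-1}(\tau)$ and with $t=\hat t$, completes the proof. □
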